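# Acceleration of the spectral MRMIL conjugate gradient method by growing step sizes on quadratics with power-law spectra

Claude

*Autonomous unpublished manuscript*

**Abstract:** The spectral conjugate gradient methods SRMIL and SMRMIL of Cai, Yue and Mo coincide under exact line search and have the same convergence theory. We ask whether the one term in which they differ has any effect. For convex quadratics whose initial gradient has a power-law spectral distribution near zero, we prove that SMRMIL admits nondecreasing steps of order $k^{2/3}$, provided that the first step is small. Every such step satisfies the Armijo inequality, the method tracks the gradient flow, and the convergence exponent of constant-step gradient descent is multiplied by $5/3$. If the spectral distribution also has a positive density on the whole spectral interval, the growth $k^{2/3}$ and an explicit leading constant are sharp for tracking among regular step sequences. Under this density condition, SRMIL diverges for every step sequence tending to infinity.

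**Keywords:** unconstrained optimization; spectral conjugate gradient methods; long steps; gradient flow; power-law spectrum

**Mathematics Subject Classification:** 65K10, 65F10, 90C30

## 1. Introduction

Consider the problem of minimizing a smooth function $f$ with gradient $g$, and write $g_k=g(x_k)$. A spectral conjugate gradient method [1] computes

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_k=-\theta_kg_k+\beta_kd_{k-1}\quad(k\ge2). \tag{1.1}$$

The classical methods [2, 3] have $\theta_k=1$. Zhang et al. [4] chose $\theta_k$ so that $\langle g_k,d_k\rangle=-\|g_k\|^2$ for every step size. Cai et al. [5] combined this choice with the RMIL parameter [6] and with the MRMIL parameter [7], obtaining the SRMIL and SMRMIL methods. They proved that $\liminf\|g_k\|=0$ for both methods under Wolfe and Armijo line searches. Neither their analysis nor their experiments separate the two methods.

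Much of the theory of the RMIL family likewise concerns descent and global convergence [6–8]. We know of no result giving one of its members a better order of convergence than gradient descent. Even for the Fletcher–Reeves and Polak–Ribière–Polyak methods, the worst-case behavior on smooth strongly convex functions is no better than that of steepest descent [9].

For large quadratic problems, rates are governed by the distribution of the spectrum near zero. Under a power law, constant-step gradient descent has an error of order $k^{-\zeta}$ for some $\zeta>0$. Linear conjugate gradients and suitably scheduled momentum methods achieve $k^{-2\zeta}$; see Brakhage [10] and Velikanov and Yarotsky [11]. Gradient descent can also be accelerated by mixing long and short steps [12, 13]. It is classical that a three-term recurrence with weak damping has an enlarged stable step [14, 15].

This paper asks whether the term that distinguishes SMRMIL from SRMIL matters. We show that it generates weak damping of a definite size, without any momentum parameter being supplied. On convex quadratics this has three consequences.

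1. Under a power law near zero, and after a small first step, SMRMIL can take nondecreasing steps of order $k^{2/3}$. It then tracks the gradient flow and has error of order $k^{-5\zeta/3}$.
2. If the spectral distribution also has a positive density, we find the exact threshold for tracking among regular step sequences, including its constant.
3. Under the density condition, SRMIL diverges whenever $\alpha_k\to\infty$.

The factor $5/3$ is smaller than the factor $2$ of linear conjugate gradients. The results describe these two methods and do not give a faster linear solver.

Section 2 presents the methods and the mechanism, and Section 3 proves the main theorems. Sections 4 and 5 apply them to power-law quadratics and to a quadratic model of image denoising.

## 2. Motivation and algorithms

Let $y_{k-1}=g_k-g_{k-1}$. The conjugate parameters of [6, 7] are

$$\beta_k^{\rm RMIL}=\frac{\langle g_k,y_{k-1}\rangle}{\|d_{k-1}\|^2},\qquad \beta_k^{\rm MRMIL}=\frac{\langle g_k,y_{k-1}-d_{k-1}\rangle}{\|d_{k-1}\|^2}. \tag{2.1}$$

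SRMIL uses the first and SMRMIL the second. Both take

$$\theta_k=1+\beta_k\frac{\langle g_k,d_{k-1}\rangle}{\|g_k\|^2},\qquad\text{that is,}\qquad d_k=-g_k+\beta_k\Pi_kd_{k-1}, \tag{2.2}$$

where $\Pi_k$ is the orthogonal projection onto $g_k^\perp$. Under exact line search, $\langle g_k,d_{k-1}\rangle=0$ and the methods coincide.

Define

$$e_k=\frac{g_k}{\|g_k\|},\qquad z_k=\frac{d_k+g_k}{\|g_k\|}\perp e_k,\qquad s_k=\|z_k\|^2 .$$

If a step leaves the gradient unchanged, SRMIL restarts, so that $z_{k+1}=0$. SMRMIL instead gives

$$z_{k+1}=\Psi(z_k),\qquad \Psi(z)=\frac{z}{1+\|z\|^2}.$$

Thus SMRMIL forgets its previous direction only through a cubic term.

The following informal argument explains the exponents. If the gradient turns through an angle $\alpha\sigma$ per step, the cubic loss balances the turning when $\|z\|^3\approx\alpha\sigma$. Then $\theta\approx1-\beta\approx(\alpha\sigma)^{2/3}$. An eigenvalue $\lambda$ of the Hessian is stable in (1.1) roughly when $\alpha\theta\lambda<4$. For a power-law spectrum, $\alpha_k\sigma$ is of order $1/k$, which permits $\alpha_k$ of order $k^{2/3}$.

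We study the methods with prescribed steps.

**Algorithm 1** (SRMIL and SMRMIL with prescribed steps)

- **Step 0.** Choose $x_1$ and positive steps $\alpha_1,\alpha_2,\dots$. Set $d_1=-g_1$ and $k=1$.
- **Step 1.** Set $x_{k+1}=x_k+\alpha_kd_k$. Stop if $g_{k+1}=0$.
- **Step 2.** Compute $d_{k+1}$ from (2.1) and (2.2), increase $k$ by one, and go to Step 1.

The Armijo search in [5] always starts from the trial step $1$. In our positive results, an Armijo search started from $\alpha_k$ accepts its first trial, provided that $\alpha_1$ is small enough for the chosen Armijo constant.

Put

$$t_k=\sum_{j<k}\alpha_j,\qquad T_k=1+t_k,\qquad \varepsilon_k=(\alpha_k/T_k)^{1/3}.$$

We call the steps *regular* if $\alpha_k$ is nondecreasing and $\varepsilon_k$ is nonincreasing. In that case $\varepsilon_kT_k$ is increasing, and

$$1\le\frac{\alpha_{k+1}}{\alpha_k}\le\frac{T_{k+1}}{T_k}=1+\varepsilon_k^3,\qquad 1\le\frac{\varepsilon_k}{\varepsilon_{k+1}}\le1+\varepsilon_k^3. \tag{2.3}$$

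## 3. Convergence analysis

We make the following assumption throughout.

**(A1)** The objective is $f(x)=\frac12\langle x,Ax\rangle-\langle b,x\rangle$ on a real Hilbert space of finite or infinite dimension. The operator $A$ is self-adjoint, $0\preceq A\preceq I$, and $g_1\ne0$.

The bound $A\preceq I$ only fixes the unit of step size. Let $m$ be the spectral measure of $g_1$, so that $\|\varphi(A)g_1\|^2=\int\varphi^2\,dm$. Along the gradient flow from $x_1$, the gradient is $\gamma(t)=e^{-tA}g_1$. Define

$$\hat\gamma=\gamma/\|\gamma\|,\qquad q=\langle\hat\gamma,A\hat\gamma\rangle,\qquad \sigma=\|(A-q)\hat\gamma\|.$$

Since $\hat\gamma'=-(A-q)\hat\gamma$, the number $\sigma(t)$ is the speed at which the gradient turns. If $f_*=\inf f$ is finite, the error along the flow is

$$\Phi(t)=\tfrac12\int\lambda^{-1}e^{-2\lambda t}\,dm .$$

We use two further assumptions.

**(A2)** There are $K\ge1$ and $\bar t\in(0,\infty]$ such that

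$$q(t)\le\frac K{1+t},\qquad \sigma(t)\ge\frac1{K(1+t)}\qquad(0\le t\le\bar t).$$

**(A3)** On every compact subinterval of $(0,1)$, the measure $m$ dominates a positive multiple of Lebesgue measure.

Section 4 derives (A2) from a power law. Assumption (A3) is needed only for the negative results.

We measure the distance from the flow by

$$\omega_k=\frac1{\|\gamma(t_k)\|}\sum_{i=0}^1T_k^i\Big(\|A^i(g_k-\gamma(t_k))\|+\|A^i(d_k+g_k)\|\Big),$$

and say that the method *tracks the flow* if $\omega_k\to0$.

For both methods, $g_k=P_k(A)g_1$ and $d_k=-Q_k(A)g_1$, where $P_1=Q_1=1$ and

$$P_{k+1}=P_k-\alpha_k\lambda Q_k,\qquad Q_{k+1}=\theta_{k+1}P_{k+1}+\beta_{k+1}Q_k. \tag{3.1}$$

By homogeneity, we take $\|g_1\|=1$ in the proofs of this section. The positive constants $c,C$, the constants implicit in $O(\cdot)$ and $\asymp$, and the meaning of "small" depend only on $K$.

**Lemma 3.1.** *Assume (A1) and (A2). For $0\le t\le\bar t$ and $T=1+t$,*

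$$\|\gamma(t)\|\ge T^{-K}\|g_1\|,\qquad \|\gamma(t/4)\|\le4^K\|\gamma(t)\|, \tag{3.2}$$

*and $\|A\hat\gamma\|\le C/T$, $\sigma\asymp1/T$, $\|\hat\gamma''\|\le C/T^2$.*

*Proof.* Integrating $-(\log\|\gamma\|)'=q\le K/(1+t)$ gives (3.2). For $0\le\lambda\le1$ and $i\le2$, we have $(\lambda T)^ie^{-\lambda t}\le Ce^{-\lambda t/4}$. Hence $\|A^i\hat\gamma\|\le CT^{-i}$. The remaining claims follow from (A2) and the identity $\hat\gamma''=(A-q)^2\hat\gamma-2\sigma^2\hat\gamma$. □

To make the balance described in Section 2 precise, set

$$v_k=\alpha_k\hat\gamma'(t_k),\qquad \Theta_k=\|v_k\|^{2/3}=(\alpha_k\sigma(t_k))^{2/3},\qquad z_k^*=\frac{v_k}{\Theta_k},\qquad u_k=\frac{\|z_k-z_k^*\|}{\varepsilon_k}.$$

Then $\|z_k^*\|^2=\Theta_k\asymp\varepsilon_k^2$. We also write

$$\hat y_k=\frac{y_k}{\|g_k\|}=\alpha_kA(z_k-e_k),\qquad \pi_k=\langle\hat y_k,e_k\rangle,\qquad \xi_k=\langle\hat y_k,z_k\rangle .$$

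**Lemma 3.2.** *Assume (A1) and (A2), and consider SMRMIL. Suppose that (2.3) holds at index $k$, that $t_{k+1}\le\bar t$, and that $\omega_k$ and $\varepsilon_k$ are small. Then $g_{k+1}\ne0$, and*

$$\hat y_k=O(\varepsilon_k^3),\qquad \Pi_k\hat y_k=v_k+O(\varepsilon_k^3\omega_k), \tag{3.3}$$

$$\beta_{k+1}=\frac1{1+s_k}+O(\varepsilon_k^3),\qquad \theta_{k+1}=\frac{s_k-\pi_k+2\xi_k}{1+s_k}+O(\varepsilon_k^6), \tag{3.4}$$

$$z_{k+1}=\Psi(z_k)+v_k+O\big(\varepsilon_k^3(\omega_k+\varepsilon_k)\big), \tag{3.5}$$

$$u_{k+1}\le(1-c\varepsilon_k^2)u_k+C\varepsilon_k^2(\omega_k+\varepsilon_k). \tag{3.6}$$

*In particular, $\theta_{k+1}+\beta_{k+1}=1+O(\varepsilon_k^3)$.*

*Proof.* We omit the index $k$ where possible. By the definition of $\omega$ and Lemma 3.1, the vectors $z$ and $e-\hat\gamma(t_k)$ are $O(\omega)$, and their images under $A$ are $O(\omega/T)$. Therefore $\hat y=-\alpha A\hat\gamma(t_k)+O(\varepsilon^3\omega)$, which gives (3.3).

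Since $g_{k+1}=\|g_k\|(e+\hat y)$, this gradient is nonzero. Let $n=\|e+\hat y\|^2=1+O(\varepsilon^3)$. Substitution in (2.1) and (2.2) yields the exact formulas

$$\beta_{k+1}=\frac{n-\xi}{1+s},\qquad \theta_{k+1}=1-\frac{(1-\xi/n)(1+\pi-\xi)}{1+s},\qquad z_{k+1}=\frac{\beta_{k+1}}{\sqrt n}\,\Pi_{k+1}(z+\hat y).$$

The last formula uses $\Pi_{k+1}(e+\hat y)=0$. The first two give (3.4). The third gives (3.5), because $\Pi_{k+1}-\Pi_k=O(\varepsilon^3)$ and $\Pi_kz=z$.

For $\|w\|\le1$, the derivative of $\Psi$ at $w$ is self-adjoint. Its eigenvalues are $(1+\|w\|^2)^{-1}$ and $(1-\|w\|^2)(1+\|w\|^2)^{-2}$, and both lie in $[0,1-\|w\|^2/2]$. The mean of $\|w\|^2$ over the segment from $z^*$ to $z$ is

$$\tfrac13\big(\|z\|^2+\langle z,z^*\rangle+\|z^*\|^2\big)\ge\tfrac14\|z^*\|^2 .$$

Hence

$$\|\Psi(z)-\Psi(z^*)\|\le(1-\Theta/8)\|z-z^*\|.$$

Moreover, $\Psi(z^*)+v=z^*+O(\varepsilon^5)$. By (2.3) and Lemma 3.1, $v_{k+1}-v_k=O(\varepsilon^6)$, and so $z_{k+1}^*-z_k^*=O(\varepsilon^4)$. Combining these estimates with (3.5), and dividing by $\varepsilon_{k+1}$, proves (3.6). □

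We can now prove the main result. Case II of its proof uses the familiar device of a frozen-coefficient Lyapunov function for a slowly varying system [16]. Here the slow variation must itself be proved, since the coefficients depend on the iterates.

**Theorem 3.1.** *Assume (A1) and (A2). There are $h_0,C>0$, depending only on $K$, with the following property. Let the steps be regular, let $\alpha_1\le h_0$, and suppose that*

$$\alpha_k^{5/3}\sigma(t_k)^{2/3}\le4-1/K\qquad\text{whenever }t_k\le\bar t. \tag{3.7}$$

*Then, for every $k$ with $t_k\le\bar t$, SMRMIL satisfies:*

*(i) $\omega_k\le C\varepsilon_k$;*

*(ii) $f(x_{k+1})\le f(x_k)+(1-C\varepsilon_k^3)\,\alpha_k\langle g_k,d_k\rangle$;*

*(iii) $|f(x_k)-f_*-\Phi(t_k)|\le C\varepsilon_k\Phi(t_k)$, if $f_*$ is finite.*

*Proof.* All $\varepsilon_j$ are at most $h_0^{1/3}$. Condition (3.7) says that $\alpha_j\Theta_j\le4-1/K$, and therefore

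$$T_j\le C\varepsilon_j^{-5}. \tag{3.8}$$

We have $\omega_1=0$. Suppose that $t_{k+1}\le\bar t$ and that $\omega_j\le\varepsilon_j^{1/2}$ for all $j\le k$. We prove that $\omega_{k+1}\le C\varepsilon_{k+1}$, with $C$ independent of $k$ and $h_0$. For small $h_0$, this closes the induction and proves (i).

**The coefficients.** Let $\Sigma_j=\sum_{l<j}\varepsilon_l^2$. Since $u_1\le C$, induction using (2.3) and (3.6) gives

$$u_j\le C\varepsilon_j^{1/2}+Ce^{-c\Sigma_j}\qquad(j\le k+1).$$

Thus there is $M=M(K)$ such that

$$s_j\ge c\varepsilon_j^2\qquad\text{whenever }\Sigma_j\ge M. \tag{3.9}$$

Because $\varepsilon_l^2=\alpha_l/(\varepsilon_lT_l)$ and $\varepsilon_lT_l$ increases,

$$\sum_{l=i}^{j-1}\varepsilon_l^2\ge\frac{t_j-t_i}{\varepsilon_jT_j}\qquad(i\le j). \tag{3.10}$$

Now let $j\le k$ and $T_j\ge2$. Then $\Sigma_j\ge1/(2\varepsilon_j)$, so $z_j=z_j^*+O(\varepsilon_j^{3/2})$. From (3.3)–(3.5) we obtain

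$$\theta_{j+1}=\Theta_j\big(1+O(\varepsilon_j^{1/2})\big),\qquad z_{j+1}-z_j=O(\varepsilon_j^{7/2}),\qquad \xi_j=\Theta_j^2+O(\varepsilon_j^{9/2}). \tag{3.11}$$

For $j<k$, it follows that $s_{j+1}-s_j$ and $\xi_{j+1}-\xi_j$ are $O(\varepsilon_j^{9/2})$. Also $e_{j+1}-e_j=O(\varepsilon_j^3)$, so self-adjointness of $A$ gives

$$\frac{\pi_{j+1}}{\alpha_{j+1}}-\frac{\pi_j}{\alpha_j}
=\big\langle(z_{j+1}-e_{j+1})-(z_j-e_j),Ae_j\big\rangle+\big\langle A(z_{j+1}-e_{j+1}),e_{j+1}-e_j\big\rangle
=O(\varepsilon_j^3/T_j).$$

Hence $\pi_{j+1}-\pi_j=O(\varepsilon_j^6)$. By (3.4),

$$\theta_{j+2}/\theta_{j+1}=1+O(\varepsilon_j^{5/2})\qquad(j<k,\ T_j\ge2). \tag{3.12}$$

Next, fix $\lambda\in[0,1]$ and put

$$a_j=\alpha_j\lambda,\qquad X_j=\varepsilon_j(1+\lambda T_j).$$

Then $a_j\le\varepsilon_j^2X_j$ and $X_{j+1}/X_j=1+O(\varepsilon_j^3)$. We estimate the solution of (3.1) in two cases, separated by a constant $c_0$ chosen below.

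**Case I: small eigenvalues.** Let $R_j=Q_j/P_j$, so that $R_1=1$. As long as $|R_j-1|\le1/2$ and $X_j\le1$, we have $P_{j+1}=(1-a_jR_j)P_j>0$ and

$$R_{j+1}-1=\beta_{j+1}(R_j-1)+(\theta_{j+1}+\beta_{j+1}-1)+\frac{\beta_{j+1}a_jR_j^2}{1-a_jR_j}.$$

By (3.4), the ratio $r_j=|R_j-1|/X_j$ satisfies

$$r_{j+1}\le(1-s_j/2+C\varepsilon_j^3)\,r_j+C\varepsilon_j^2 .$$

While $\Sigma_j<M$, this gives $r_{j+1}\le C\Sigma_{j+1}\exp(C\varepsilon_1\Sigma_{j+1})\le C$. Afterwards, (3.9) makes the first factor at most $1-c\varepsilon_j^2$. Thus $r_j\le C_1$ for some $C_1=C_1(K)\ge1$.

Set $c_0=1/(6C_1)$, and reduce $h_0$ so that $\varepsilon_1\le c_0/2$. Suppose that $j\le k+1$ and

$$\lambda\varepsilon_jT_j\le2c_0. \tag{3.13}$$

Then $X_l\le3c_0$ for all $l\le j$. By induction, the preceding estimates hold up to index $j$, with $|R_l-1|\le C_1X_l\le1/2$. In particular, $0<P_j\le e^{-\lambda t_j/2}$.

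Furthermore, $|\log(1-a_lR_l)+a_l|\le Ca_lX_l$, and

$$\sum_{l<j}\alpha_l\varepsilon_l\le\alpha_j^{1/3}\sum_{l<j}\alpha_lT_l^{-1/3}\le C\varepsilon_jT_j .$$

Under (3.13), we conclude that

$$0<P_j\le e^{-\lambda t_j/2},\qquad |\log P_j+\lambda t_j|\le C\lambda T_jX_j,\qquad |Q_j-P_j|\le C_1X_jP_j. \tag{3.14}$$

**Case II: large eigenvalues.** Suppose that $\lambda\varepsilon_{k+1}T_{k+1}>2c_0$. Let $i$ be the first index with $\lambda\varepsilon_iT_i>c_0$. Then $i>1$ and $T_i\ge2$. By (2.3), condition (3.13) holds at index $i$, so $i\le k$.

For $i\le j\le k$, write $a=a_j$ and $\theta=\theta_{j+1}$. By (3.7) and (3.11),

$$\theta\asymp\varepsilon_j^2,\qquad a\ge c\theta,\qquad a\theta\le4-1/(2K). \tag{3.15}$$

Consider the quadratic form

$$E_j(P,Q)=\theta P^2-\theta(1+a)PQ+(a+\theta/2)Q^2 .$$

With $V=P-Q/2$, it equals $\theta V^2-a\theta VQ+a(1-\theta/2)Q^2+\theta Q^2/4$. Consequently,

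$$E_j(P,Q)\ge\Big(1-\tfrac12\sqrt{a\theta}-\tfrac12\theta\Big)(\theta V^2+aQ^2).$$

In view of (3.15), $E_j(P,Q)\asymp\theta P^2+aQ^2$, and each term of $E_j$ is bounded in modulus by a constant times $\theta P^2+aQ^2$.

First take the model update $P^+=P-aQ$, $Q^+=\theta P^++(1-\theta)Q$. With $U=P-Q$, expansion gives the identity

$$E_j(P^+,Q^+)-E_j(P,Q)=-\theta\big(\theta U^2-a\theta UQ+aQ^2\big)+\tfrac12\theta^3(U-aQ)^2 .$$

The right-hand side is at most

$$-\theta\Big(1-\tfrac12\sqrt{a\theta}-4\theta\Big)(\theta U^2+aQ^2)\le-c\theta E_j(P,Q).$$

The actual update differs from the model update by $O(\varepsilon_j^3)|Q|$ in its second component. Since $\sqrt{E_j}$ is a norm,

$$E_j(P_{j+1},Q_{j+1})\le(1-c\varepsilon_j^2)E_j(P_j,Q_j).$$

For $j<k$, relations (2.3) and (3.12) give $E_{j+1}\le(1+C\varepsilon_j^{5/2})E_j$ as quadratic forms. Finally, $a_i\le2c_0\varepsilon_i^2$ and (3.14) give $E_i(P_i,Q_i)\le Ce^{-\lambda t_i}$. Therefore

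$$E_k(P_{k+1},Q_{k+1})\le C\exp\Big(-\lambda t_i-c\sum_{j=i}^k\varepsilon_j^2\Big).$$

Write $\varepsilon,t,T$ for $\varepsilon_{k+1},t_{k+1},T_{k+1}$. By (3.10) and $\lambda>2c_0/(\varepsilon T)$, the exponent is at most $-ct/(\varepsilon T)\le-c/(2\varepsilon)$. Since $E_k(P,Q)\ge c\varepsilon^2(P^2+Q^2)$, we obtain, after decreasing $c$,

$$|P_{k+1}|+|Q_{k+1}|+e^{-\lambda t}\le Ce^{-c/\varepsilon}. \tag{3.16}$$

**Completion of the proof.** Combining (3.14) and (3.16), for every $\lambda\in[0,1]$ we have

$$(1+\lambda T)\big(|P_{k+1}-e^{-\lambda t}|+|Q_{k+1}-P_{k+1}|\big)\le C\varepsilon e^{-\lambda t/4}+CTe^{-c/\varepsilon}.$$

Take norms in $L^2(m)$. By (3.2) and (3.8),

$$\omega_{k+1}\le C\varepsilon+CT^{K+1}e^{-c/\varepsilon}\le C\varepsilon .$$

This proves (i).

Part (i) and Lemma 3.1 imply $\alpha_k\langle d_k,Ad_k\rangle\le C\varepsilon_k^3\|g_k\|^2$. Since $f$ is quadratic and $\langle g_k,d_k\rangle=-\|g_k\|^2$, part (ii) follows.

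For (iii), use $f(x_k)-f_*=\frac12\int\lambda^{-1}P_k^2\,dm$. Estimates (3.14) and (3.16) give

$$\lambda^{-1}|P_k^2-e^{-2\lambda t_k}|\le C\varepsilon_kT_k\big(e^{-\lambda t_k/2}+e^{-c/\varepsilon_k}\big).$$

By (3.2) and (3.8), the integral of the right-hand side is at most $C\varepsilon_kT_k\|\gamma(t_k)\|^2$. Jensen's inequality gives

$$2\Phi(t_k)\ge\|\gamma(t_k)\|^2/q(t_k)\ge T_k\|\gamma(t_k)\|^2/K,$$

which completes the proof. □

By (ii), every step satisfies the Armijo inequality for any constant $\rho\le1-C\alpha_1$.

The negative results use a classical extremal property of the Legendre polynomials [17]. If a real polynomial $P$ has degree $n$ and leading coefficient $\kappa$, then for every compact interval $I$,

$$\int_IP^2\,d\lambda\ge\kappa^2|I|\,(|I|/4)^{2n}. \tag{3.17}$$

Indeed, the minimum over monic polynomials on $[-1,1]$ is $\frac2{2n+1}4^n\binom{2n}n^{-2}\ge2\cdot4^{-n}$.

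**Lemma 3.3.** *Assume (A1) and (A3). For either method, suppose that $\inf\alpha_k>0$ and that $\ell=\liminf\alpha_k|\theta_{k+1}|\in(0,\infty]$. Then $\liminf\|g_k\|^{1/k}\ge\ell/4$.*

*Proof.* Since $P_k(0)=1$, assumption (A3) prevents termination. Eliminating $Q_k$ from (3.1) gives

$$P_{k+1}=(1+b_k-\alpha_k\theta_k\lambda)P_k-b_kP_{k-1},\qquad b_k=\beta_k\alpha_k/\alpha_{k-1}.$$

Degrees cannot decrease forever. Hence there is $k_0$ such that $\deg P_{k_0}\ge\deg P_{k_0-1}$ and $\theta_k\ne0$ for all $k\ge k_0$. From then on, each step raises the degree by one and multiplies the leading coefficient by $-\alpha_k\theta_k$. Moreover,

$$\prod_{j=k_0}^k\alpha_j|\theta_j|=|\theta_{k_0}|\,\alpha_k\prod_{j=k_0}^{k-1}\alpha_j|\theta_{j+1}| .$$

By (A3) and (3.17), $\liminf\|g_k\|^{1/k}\ge\ell|I|/4$ for each compact interval $I\subset(0,1)$. Let $|I|\to1$. □

The constant $4$ in (3.7) cannot be increased.

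**Theorem 3.2.** *Assume (A1), (A2) with $\bar t=\infty$, and (A3). Suppose that the steps are regular from some index on, that $\varepsilon_k\to0$, and that*

$$\liminf_{k\to\infty}\alpha_k^{5/3}\sigma(t_k)^{2/3}>4 .$$

*Then SMRMIL does not track the flow.*

*Proof.* Suppose that $\omega_k\to0$. By (3.6),

$$u_{k+1}\le(1-c\varepsilon_k^2)u_k+o(\varepsilon_k^2).$$

The series $\sum\varepsilon_k^2$ diverges, because $\sum\varepsilon_k^3\ge\sum\log(T_{k+1}/T_k)=\infty$. Hence $u_k\to0$, and (3.4) gives $\theta_{k+1}\sim\Theta_k$.

It follows that $\liminf\alpha_k\theta_{k+1}>4$. By Lemma 3.3, $\|g_k\|$ grows exponentially. This contradicts $\|g_k\|\le(1+\omega_k)\|\gamma(t_k)\|\le1+\omega_k$. □

For SRMIL, no step sequence tending to infinity is stable.

**Theorem 3.3.** *Assume (A1) and (A3). If $\alpha_k\to\infty$, then SRMIL satisfies $\|g_k\|^{1/k}\to\infty$.*

*Proof.* By Lemma 3.3, it suffices to prove

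$$\theta_{k+1}\ge\frac1{36\sqrt{1+\alpha_k}}. \tag{3.18}$$

Let $\hat d=-d_k/\|d_k\|$. Rescale the gradients and directions by a common factor so that $\langle g_k,\hat d\rangle=1$. Then

$$g_k=\hat d+\tau,\qquad g_{k+1}=r\hat d+w,\qquad \tau,w\perp\hat d,$$

where $r=1-\eta$ and $\eta=\alpha_k\langle d_k,Ad_k\rangle/\|g_k\|^2\ge0$. With $s=\|\tau\|^2$, we have $\|d_k\|=\|g_k\|^2=1+s$. Equations (2.1) and (2.2) give

$$\theta_{k+1}=\frac{(\eta+s)\|w\|^2+(1+s+\eta)r^2+r\langle w,\tau\rangle}{(1+s)(r^2+\|w\|^2)}
\ge\frac{(\eta+s/2)\|w\|^2+(1/2+s)r^2}{(1+s)(r^2+\|w\|^2)} .$$

Here we used $|r\langle w,\tau\rangle|\le(r^2+s\|w\|^2)/2$. The last expression is a weighted mean of $(\eta+s/2)/(1+s)$ and a number at least $1/2$.

**Case I:** $\eta\ge1/2$ or $s\ge1$. Both numbers are at least $1/4$, so (3.18) holds.

**Case II:** $\eta<1/2$ and $s<1$. Then $\theta_{k+1}\ge\eta/2$ and $r>1/2$. Since $A^2\preceq A$, we have $\|y_k\|^2\le\alpha_k\eta(1+s)$. Thus

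$$\|w\|^2\le2s+2\|y_k\|^2\le2+4\alpha_k\eta .$$

It follows that

$$\theta_{k+1}\ge\frac{r^2}{2(r^2+\|w\|^2)}\ge\frac1{18+32\alpha_k\eta}\ge\frac1{18+64\alpha_k\theta_{k+1}} .$$

Hence $\theta_{k+1}\ge1/36$ or $\theta_{k+1}\ge(128\alpha_k)^{-1/2}$. Either inequality implies (3.18). □

## 4. Unconstrained optimization problems

We first verify (A2) for a power law, which may be cut off at a small eigenvalue $\mu$. Suppose that $\nu>0$, $B\ge1$, $0\le\mu<1$, and

$$B^{-1}\lambda^\nu\le\frac{m([0,\lambda])}{\|g_1\|^2}\le B\lambda^\nu\qquad(\mu\le\lambda\le1). \tag{4.1}$$

**Lemma 4.1.** *Assume (A1) and (4.1), and put $r=(2B^2)^{-1/\nu}$. Whenever $\mu(1+t)\le r^2$, the inequalities in (A2) hold and $\|\gamma(t)\|^2\asymp(1+t)^{-\nu}\|g_1\|^2$. All constants depend only on $\nu$ and $B$.*

*Proof.* Take $\|g_1\|=1$ and $T=1+t$. Splitting $[0,1]$ into intervals of length $1/T$ gives

$$\int(1+\lambda T)e^{-2\lambda t}\,dm\le CT^{-\nu},$$

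while $\|\gamma(t)\|^2\ge e^{-2}m([0,1/T])\ge cT^{-\nu}$. This proves the claims about $\|\gamma\|$ and $q$.

By (4.1), each of the intervals $[0,r^2/T]$ and $(r/T,1/T]$ has $m$-measure at least $cT^{-\nu}$. Each therefore has mass at least $c$ under the probability measure $e^{-2\lambda t}dm/\|\gamma(t)\|^2$. The variance of this measure is $\sigma(t)^2$, and the two intervals are $(r-r^2)/T$ apart. Hence $\sigma(t)\ge c/T$. □

**Corollary 4.1.** *Assume (A1) and (4.1). There are $h,c>0$, depending only on $\nu$ and $B$, such that SMRMIL with $\alpha_k=hT_k^{2/5}$ satisfies*

$$\alpha_k\asymp k^{2/3},\qquad \|g_k\|^2\asymp k^{-5\nu/3}\|g_1\|^2\qquad(1\le k\le c\mu^{-3/5}).$$

*The implicit constants depend only on $\nu$ and $B$. If $\mu=0$, there is no upper bound on $k$.*

*Proof.* The steps are regular and $\alpha_1=h$. By Lemmas 3.1 and 4.1, $\alpha_k^{5/3}\sigma(t_k)^{2/3}\le Ch^{5/3}$, so Theorem 3.1 applies for small $h$. Finally, $T_{k+1}^{3/5}-T_k^{3/5}\in[h/2,3h/5]$, which gives $T_k\asymp k^{5/3}$. □

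For an exact power law, the threshold is explicit.

**Corollary 4.2.** *Assume (A1), and let $m([0,\lambda])\sim C_0\lambda^\nu$ as $\lambda\downarrow0$, where $C_0>0$ and $\nu>1$. Put*

$$\chi_*=4\Big(\frac{36}{25\nu}\Big)^{1/3}.$$

*(i) Let $0<\chi<\chi_*$. For all sufficiently small $h>0$, the steps*

$$\alpha_k=\min\big\{hT_k,\ (5/3)^{2/5}\chi^{3/5}T_k^{2/5}\big\} \tag{4.2}$$

*satisfy $\alpha_k\sim\chi k^{2/3}$. With these steps SMRMIL tracks the flow, and*

$$f(x_k)-f_*\sim\tfrac12C_0\nu\,\Gamma(\nu-1)\Big(\tfrac65\chi k^{5/3}\Big)^{1-\nu}.$$

*(ii) Assume also (A3). Let the steps be eventually regular, with $\alpha_k\sim\chi k^p$ and $\chi>0$. If $p>2/3$, or if $p=2/3$ and $\chi>\chi_*$, then SMRMIL does not track the flow.*

*Proof.* Condition (4.1) holds with $\mu=0$ and some $B$. Integration by parts and dominated convergence give

$$\int\lambda^je^{-2\lambda t}\,dm\sim C_0\nu\,\Gamma(\nu+j)(2t)^{-\nu-j}\qquad(j=-1,0,1,2).$$

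In particular, $\sigma(t)\sim\sqrt\nu/(2t)$. If $\alpha_k\sim\chi k^p$, then $\varepsilon_k^3\sim(p+1)/k$ and

$$\alpha_k^{5/3}\sigma(t_k)^{2/3}\sim\chi\Big(\frac{(p+1)\sqrt\nu}2\Big)^{2/3}k^{p-2/3}.$$

For $p=2/3$, the limit is $4\chi/\chi_*$. Thus (ii) follows from Theorem 3.2.

The steps (4.2) are regular. Their second branch gives

$$\alpha_k^{5/3}\sigma(t_k)^{2/3}\le\chi\Big(\tfrac53T_k\sigma(t_k)\Big)^{2/3}.$$

Hence there are $T_0$ and $K$, independent of $h$, such that (A2) holds and (3.7) holds whenever $T_k\ge T_0$. For $T_k<T_0$, condition (3.7) follows from $\sigma\le1$ once $hT_0\le1$.

Theorem 3.1 therefore applies for small $h$. The second branch is eventually active, so $t_k\sim\frac35\chi k^{5/3}$ and $\alpha_k\sim\chi k^{2/3}$. The case $j=-1$ above gives the asymptotics of $\Phi$, and (i) follows. □

The power law can also be supplied by a few auxiliary variables. This gives a statement for every convex quadratic with a minimizer.

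**Corollary 4.3.** *There are absolute constants $h,c,C>0$ with the following property. Assume (A1), and let $f$ have a minimizer $x_*$ with $\|x_1-x_*\|\le R$. For an integer $J\ge1$, apply SMRMIL with $\alpha_k=hT_k^{2/5}$ to*

$$F(x,w)=f(x)+\tfrac12\sum_{j=0}^J2^{-j}w_j^2,$$

*starting from $x_1$ and $w_0=\dots=w_J=R$. Then*

$$f(x_k)-f_*\le CR^2k^{-5/3}\qquad(1\le k\le c\,2^{3J/5}).$$

*Proof.* The original variables contribute at most $R^2\lambda^2$ to $m([0,\lambda])$. The auxiliary variables contribute an atom of mass $R^24^{-j}$ at each point $2^{-j}$. Thus $F$ satisfies (4.1) with $\nu=2$, $B=10$ and $\mu=2^{-J}$. Its gradient flow satisfies

$$\Phi(t)\le\tfrac12R^2\Big(\max_{0\le\lambda\le1}\lambda e^{-2\lambda t}+\sum_{j\ge0}2^{-j}e^{-2^{1-j}t}\Big)\le\frac{CR^2}{1+t}.$$

Now use Theorem 3.1(iii), the estimate $T_k\asymp k^{5/3}$, and the inequality $f-f_*\le F-\inf F$. □

## 5. Image denoising problems

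The restoration functional of [18], used in [5], sums terms $\sqrt{(u_i-u_j)^2+\alpha}$ over neighboring pixels, where $\alpha>0$ is a smoothing parameter. At a constant image, its Hessian is a multiple of the lattice Laplacian on the flagged pixels. We examine this quadratic model for an unbounded flagged region.

Let $\Delta$ be the five-point Laplacian on $\ell^2(\mathbb Z^2)$, let $A=-\Delta/8$, and let $f(x)=\frac12\langle x,Ax\rangle$. Take $x_1$ to be a unit impulse at one pixel. The Fourier symbol of $A$ is

$$\tfrac12\big(\sin^2(\phi_1/2)+\sin^2(\phi_2/2)\big)\in[0,1].$$

Let $m_0$ be its distribution under the uniform probability measure on the torus. Since $g_1=Ax_1$, we have $dm=\lambda^2dm_0$.

The measure $m_0$ is the convolution of two arcsine laws on $[0,1/2]$, so (A3) holds. Near the origin, the symbol is asymptotic to $|\phi|^2/8$. Hence

$$m_0([0,\lambda])\sim\frac{2\lambda}\pi,\qquad m([0,\lambda])\sim\frac{2\lambda^3}{3\pi}.$$

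Corollary 4.2 applies with $\nu=3$ and $\chi_*=4(12/25)^{1/3}\approx3.13$. For $0<\chi<\chi_*$ and small $h$, SMRMIL with the steps (4.2) gives

$$f(x_k)\sim\frac{25}{36\pi\chi^2}\,k^{-10/3}.$$

Gradient descent with a constant step in $(0,2)$ has $f(x_k)\asymp k^{-2}$ on this problem. By Theorem 3.3, SRMIL with the steps (4.2) diverges faster than any exponential.

## 6. Conclusions

The term that separates SMRMIL from SRMIL vanishes under exact line search, but it changes which step sequences are stable. Under the hypotheses of Theorem 3.1, it drives the spectral parameter to approximately $(\alpha_k\sigma(t_k))^{2/3}$. On power-law quadratics, this permits steps of order $k^{2/3}$ and multiplies the convergence exponent by $5/3$. When the spectral distribution has a positive density, SRMIL diverges for every step sequence tending to infinity.

The analysis has several limits. It concerns quadratics in exact arithmetic, so Section 5 does not cover the full nonlinear denoising functional. Some spectral assumption is necessary: if $g_1$ is an eigenvector, both methods reduce to gradient descent. The constant $h_0$ has not been estimated, and no numerical experiments are reported. Theorem 3.2 shows that tracking fails above the threshold, but it does not prove divergence there or exclude better rates for irregular steps. The behavior at and above the threshold, and extensions to nonquadratic objectives, remain open.
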